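\documentclass{article}
\usepackage{geometry,amsmath,amssymb,amsthm,enumitem}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}
\numberwithin{equation}{section}

\newtheorem{theorem}{Theorem}
\newtheorem{assumption}{Assumption}
\newtheorem{proposition}{Proposition}[section]
\newtheorem{corollary}{Corollary}[theorem]
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\X}{\mathbb{X}}
\newcommand{\Y}{\mathbb{Y}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\A}{\mathbb{A}}
\newcommand{\W}{\mathbb{W}}
\newcommand{\D}{\mathbb{D}}
\newcommand{\Ob}{\mathbb{O}}
\newcommand{\Lat}{\mathbb{L}}
\newcommand{\Ss}{\mathbb{S}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\tmix}{t_{\mathrm{mix}}}
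\newcommand{\norm}[1]{\left\|#1\right\|}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\sgn}{sgn}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\conv}{conv}

\title{Stable Q-Learning with Linear Function Approximation\\ Requires Exponentially Many Parameters}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Suppose that the optimal Q-function of a discounted Markov decision process is linear in $d$ known features, and that the behavior trajectory visits every state-action pair infinitely often. We ask how many parameters a stochastic approximation algorithm, updating from one transition at a time, needs in order to be globally stable with the correct limit. For every fixed discount factor $\gamma$, the answer is $e^{\Theta(d)}$. The lower bound allows arbitrary nonlinear updates, auxiliary variables and decoders, and it holds even if an error of order $\gamma/(1-\gamma)$ is tolerated. With only two actions and a polynomial horizon, $e^{\Omega(\sqrt d)}$ parameters are still needed. Off-policy evaluation has no such obstruction. The proof is by exact moment matching: for any subexponential list of statistics of a transition, we construct two realizable problems in which all of the statistics have the same stationary means, while the optimal Q-functions are far apart everywhere. The resulting false equilibria can be made attracting, and they then survive perturbations of the problem. Finally, for every feature set containing a bias coordinate, the required number of parameters is quasi-polynomially equivalent to a covering number of the features. The large latent spaces of stable averaging architectures are therefore unavoidable.
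\end{abstract}

\section{Introduction}

Q-learning \cite{watkins} estimates the optimal action-value function $Q^*$ of a Markov decision process (MDP) by stochastic approximation (SA), using one parameter for each state-action pair. In large problems the table is replaced by a linear combination of $d$ features. The recursion may then diverge, even when $Q^*$ lies in the span of the features \cite{baird}. Many repairs have been proposed, based on auxiliary weights, target networks, regularization or matrix gains. They maintain $O(d)$ or $O(d^2)$ numbers. Their guarantees either restrict the MDP and the behavior policy, or describe a limit that need not be $Q^*$.

Stability can also be built into the architecture. Wang \cite{wang} learns a coefficient field on a latent metric space, and composes the Bellman operator with nonexpansive reconstruction and compression maps. The covering number of the latent space enters the resulting sample bounds only through its logarithm. An implementation on a net, however, stores one coefficient for each net point, and a net fine enough to control the representation error is exponentially large in general.

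This raises the question of whether a large latent space is a cost of that particular design or a cost of stability itself. Consider any recursion
\begin{equation}\label{eqn:SA}
\theta_{n+1}=\theta_n+\alpha_{n+1}G(\theta_n,O_{n+1}),\qquad \theta_n\in\R^m,
\end{equation}
where $O_{n+1}$ is the latest observed transition, together with any rule for decoding $\theta_n$ into a Q-function. Can $m$ be polynomial in $d$ if the recursion is to be globally stable, and correct whenever $Q^*$ is linear? We impose no requirement on the speed of convergence, so lower bounds on sample size do not answer this question.

We show that the answer is no. Let $H=1/(1-\gamma)$ be the effective horizon.
\begin{enumerate}
\item For every fixed $\gamma$, the smallest possible dimension is $m=e^{\Theta(d)}$. With two actions, $m\ge c\exp(c\min\{d^{1/2},H^{1/5}\})$ is necessary. Below these thresholds, a globally stable algorithm has asymptotic error of order $\gamma H$ on some realizable MDP (Theorem~\ref{thm:main} and Corollary~\ref{cor:main}).
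\item The obstruction applies to the stochastic iterates from their prescribed initialization. If a low-dimensional recursion converges to a nondegenerate stable equilibrium on one reference MDP, then with positive probability it converges to the same point on a realizable MDP with a very different $Q^*$ (Theorem~\ref{thm:stochastic}).
\item For every feature set with a bias coordinate, the smallest possible dimension is quasi-polynomially equivalent to a covering number of that set (Theorem~\ref{thm:dictionary}).
\end{enumerate}

The proofs rest on the fact that an equilibrium of \eqref{eqn:SA} imposes only $m$ linear equations on the stationary law of a transition. We perturb a reference MDP so that its optimal Q-function becomes a prescribed linear function, while those equations remain exactly true. The Bellman maximum makes this possible. The Q-functions span a space of dimension $d$, but their maxima over actions correlate with exponentially many nearly orthogonal functions of the next state, and $m$ statistics can monitor only a few of them.

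\subsection{Literature Review}

\paragraph{Approximate dynamic programming and stability.}
Gordon \cite{gordon} and Tsitsiklis and Van Roy \cite{tvr} obtain convergence from averaging and from interpolation between representative states. Zanette et al.\ \cite{lavier} use anchor points with controlled extrapolation, and Wang \cite{wang} gives a single-trajectory theory on compact latent spaces. Our exponential upper bound, Proposition~\ref{prop:upper}, is an instance of these ideas. Our contribution is the converse.

\paragraph{Convergent variants of Q-learning.}
For off-policy evaluation, gradient temporal-difference methods \cite{gtd} use $2d$ parameters and recover a realizable value function whenever their linear system is nonsingular. For control, Melo et al.\ \cite{melo} give sufficient conditions on the behavior policy. Modified recursions include Greedy-GQ \cite{gq}, Zap Q-learning \cite{zap}, coupled and target-network methods \cite{carvalho,zhang,chen}, and regularized Q-learning \cite{lim}. Lu et al.\ \cite{convexq} propose convex formulations. Meyn \cite{meyn} proves boundedness under optimistic exploration and leaves convergence open; see also Mehta and Meyn \cite{mehta}. The counterexamples in this literature concern particular recursions. We know of no earlier superpolynomial bound on the dimension of an arbitrary one.

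\paragraph{Lower bounds under linear realizability.}
Exponential sample lower bounds are known for offline learning \cite{wfk,zanette}, for planning and online learning \cite{weisz,wwk}, and with few actions \cite{tensorplan}. Kane et al.\ \cite{kane} prove conditional lower bounds on running time. None of these excludes a small algorithm that converges slowly. Indeed, the offline bounds already hold for policy evaluation, where polynomial dimension suffices (Proposition~\ref{prop:easy}). Our first construction borrows from \cite{weisz,wwk} the device of indexing actions by nearly orthogonal features.

\paragraph{Elicitation and statistical queries.}
The observation that an $m$-dimensional optimality condition holds on a set of distributions of codimension at most $m$ underlies dimension bounds in property elicitation and surrogate loss design \cite{ramaswamy,frongillo,finocchiaro}. Hiding a direction in high-order moments is a standard technique for statistical query lower bounds \cite{dks}. We use both ideas. Here the statistics are arbitrary, they must be matched with zero tolerance, and the matching law must be stationary and satisfy a Bellman optimality equation.

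\section{Markov Decision Processes and Behavior Policy}

The state space $\X$ and the action space $\A$ are finite, and $\Z=\X\times\A$. An MDP is a kernel $P(r,x'|z)$ from $\Z$ to $\{-1,1\}\times\X$, giving the joint law of the reward and the next state. Every mean reward in $[-1,1]$ can be represented in this way. Fix $\gamma\in(0,1)$ and set
\[
H=\frac1{1-\gamma},\qquad \varepsilon_\gamma=\frac{\gamma H}{200}.
\]
For $q:\Z\to\R$, write $\norm q$ for the sup norm and $V_q(x)=\max_a q(x,a)$. The optimal Q-function $Q^*_P$ is the unique fixed point of the $\gamma$-contraction
\[
\cT_Pq(z)=\sum_{r,x'}P(r,x'|z)\,\big(r+\gamma V_q(x')\big).
\]
The loss of a stationary policy $\pi$ at $x$ is $V^*_P(x)-V^\pi_P(x)$, the difference between the optimal value and the value of $\pi$.

The data form a single trajectory. Unless stated otherwise, the behavior policy $\pi_b$ chooses actions uniformly. We call $P$ \emph{ergodic} if the behavior chain $Z_n=(X_n,A_n)$ is irreducible and aperiodic on $\Z$. Its kernel is denoted by $P_b$ and its stationary law by $\mu_P$. The mixing time $\tmix$ is the least $t$ such that $|P_b^t(z,B)-\mu_P(B)|\le1/4$ for all $z$ and $B$. A transition is
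\[
O_{n+1}=(Z_n,R_{n+1},X_{n+1})\in\Ob:=\Z\times\{-1,1\}\times\X,
\]
and $E_Pg$ denotes the stationary expectation of $g(O_1)$.

A feature map is a function $\phi:\Z\to\R^d$. We call $q$ \emph{linear} if $q=h\circ\phi$ for a linear functional $h$ on $\R^d$. An MDP is \emph{admissible} for $\phi$ if it is ergodic and $Q_P^*$ is linear. The algorithm may depend on $\X,\A,\phi$ and $\gamma$ in any way. Only $P$ is unknown.

\section{Moment Methods and Stable Linear Function Approximation}

The mean-field ODE of \eqref{eqn:SA} is $\dot\vartheta=\bar G_P(\vartheta)$, where $\bar G_P(\theta)=E_PG(\theta,\cdot)$. The standard route to a convergence theorem is to show that this ODE has a globally asymptotically stable equilibrium. Our lower bounds apply to a larger class of procedures and to a weaker guarantee.

\begin{definition}[Moment method]\label{def:method}
A \emph{method of dimension} $m\ge1$ consists of a set $\Theta$, a map $G:\Theta\times\Ob\to\R^m$, a set $\cE\subset\Theta\times\R^m$, and a decoder $\theta\mapsto q_\theta\in\R^\Z$. We call $\theta$ an \emph{equilibrium} under $P$ if $(\theta,\bar G_P(\theta))\in\cE$. The method is \emph{$\varepsilon$-sound} for $\phi$ if, under every admissible $P$, it has an equilibrium and every equilibrium satisfies $\norm{q_\theta-Q_P^*}\le\varepsilon$.
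\end{definition}

No regularity is assumed. The recursion \eqref{eqn:SA} corresponds to $\Theta=\R^m$ and $\cE=\Theta\times\{0\}$. It is $\varepsilon$-sound if, on every admissible MDP, its ODE is globally asymptotically stable and the limit has error at most $\varepsilon$. Section~\ref{sec:algorithms} gives other examples.

We first show that sound methods exist. For a finite set $D\subset\R^d$ and a linear functional $h$, let $\norm h_D=\max_{v\in D}|h(v)|$. The metric
\[
\rho_D(v,v')=\sup\{|h(v)-h(v')|:\norm h_D\le1\}
\]
comes from a norm on the span of $D$, with unit ball $\conv(\pm D)$. Let $\cN_D(\epsilon)$ be the least size of an $\epsilon$-net of $(D,\rho_D)$ contained in $D$. Comparing volumes gives $\cN_D(\epsilon)\le(1+2/\epsilon)^d$. If $S$ is an $\epsilon$-net, then $\norm h_S\ge(1-\epsilon)\norm h_D$. Also, by the separating hyperplane theorem, for any $S\subset D$,
\begin{equation}\label{eqn:norming}
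\norm h_D\le C\norm h_S\ \text{ for all }h\quad\Longrightarrow\quad D\subset C\conv(\pm S).
\end{equation}

\begin{proposition}\label{prop:upper}
Every $\phi$ has a $0$-sound method of the form \eqref{eqn:SA}, with a globally exponentially stable ODE, of dimension $\cN_{\phi(\Z)}(1/(2H))\le(1+4H)^d$.
\end{proposition}

\begin{proof}
Choose a latent space $\Lat\subset\Z$ whose features form a smallest $1/(2H)$-net. By \eqref{eqn:norming}, we can write $\phi(z)=\sum_{\ell\in\Lat}\Phi(z,\ell)\phi(\ell)$ with $\sum_\ell|\Phi(z,\ell)|\le2/(1+\gamma)$. Let $q_\theta=\Phi\theta$ and
\[
G(\theta,(z,r,x'))(\ell)=\one\{z=\ell\}\big(r+\gamma V_{\Phi\theta}(x')-\theta(\ell)\big).
\]
The mean field is $\mu_P(\ell)(\cT_P\Phi\theta(\ell)-\theta(\ell))$. The map $\theta\mapsto(\cT_P\Phi\theta)|_\Lat$ is a sup-norm contraction with factor $\gamma'=2\gamma/(1+\gamma)<1$. Its fixed point is $\theta^*=Q_P^*|_\Lat$, because $\Phi$ reproduces linear functions. The integrating-factor argument of \cite[Lemma~1]{wang} then gives exponential convergence of the ODE to $\theta^*$ at rate $(1-\gamma')\min_\ell\mu_P(\ell)$.
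\end{proof}

In the following two situations, polynomial dimension is enough. A superpolynomial lower bound must therefore use the Bellman maximum, and must let the number of actions or the horizon grow.

\begin{proposition}\label{prop:easy}
\leavevmode
\begin{enumerate}[label=(\roman*)]
\item If $Q^*$ is replaced throughout by the Q-function of a given policy $\pi$, there is a $0$-sound method of dimension $d(d+1)$.
\item If $p$ is an even positive integer with $\gamma|\A|^{1/p}<1$, there is a $0$-sound method for $Q^*$ of dimension $d^{p-1}$.
\end{enumerate}
\end{proposition}

\begin{proof}
(i) Let $\phi^\pi(x)=\sum_a\pi(a|x)\phi(x,a)$. For $\theta=(h,z_1,\dots,z_d)$, use the statistics $\one\{z=z_j\}(\phi(z)-\gamma\phi^\pi(x'),r)$, and call their means $(a_j,b_j)$. Declare $\theta$ an equilibrium if the $a_j$ span the same space as $\phi(\Z)$ and $h(a_j)=b_j$ for all $j$. Decode it as $h\circ\phi$. Suitable $z_j$ exist because $I-\gamma P^\pi$ is invertible. The true functional satisfies the equations, and they determine $h\circ\phi$.

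(ii) Let $\Theta$ be the set of linear $q$, and require the mean of $\phi(z)^{\otimes(p-1)}(r+\gamma V_q(x')-q(z))$ to vanish. Then $Q_P^*$ is an equilibrium. For any equilibrium $q$, the difference $f=q-Q_P^*$ is linear. H\"older's inequality and stationarity give
\[
E_P[f(Z)^p]=\gamma E_P\big[f(Z)^{p-1}(V_q-V_P^*)(X')\big]\le\gamma|\A|^{1/p}E_P[f(Z)^p].
\]
Hence $f=0$.
\end{proof}

\section{Lower Bounds on the Dimension}

\begin{definition}[Concealing features]\label{def:conceal}
A feature map is \emph{$M$-concealing} if, for every linear $q$ of sufficiently small norm, there is an admissible \emph{reference MDP} $P^q$ with optimal Q-function $q$ and the following property. For every $m\le M$ and every $g:\Ob\to\R^m$, there is an admissible MDP $P$, with the same support as $P^q$, such that
\begin{equation}\label{eqn:conceal}
E_Pg=E_{P^q}g\qquad\text{and}\qquad Q_P^*(z)>q(z)+2\varepsilon_\gamma\quad\text{for all }z\in\Z.
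\end{equation}
\end{definition}

\begin{theorem}[Exact moment matching between realizable MDPs]\label{thm:main}
There is a universal constant $c>0$ such that the following hold for all $d\ge2$ and $\gamma\in(0,1)$, whenever the stated $M$ is at least $1$.
\begin{enumerate}[label=(\roman*)]
\item There is an $M$-concealing feature map of dimension $d$ with
\[
M=c\gamma\exp(c\gamma^2d).
\]
All MDPs involved have $\tmix\le2$. Given any stationary policy, $P$ can also be chosen so that this policy loses more than $\varepsilon_\gamma$ at every state.
\item With $|\A|=2$, there is an $M$-concealing feature map of dimension at most $d$ with
\[
M=c\exp\big(c\min\{d^{1/2},H^{1/5}\}\big).
\]
All MDPs involved have $\tmix\le\lceil3H\rceil$. Given any stationary policy, $P$ can also be chosen so that this policy loses at least $c\min\{d^{1/2},H^{1/5}\}$ at some state.
\end{enumerate}
\end{theorem}

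\begin{remark}
Since $\norm{Q_P^*}\le H$, the estimate $0$ always has error at most $H$. For $\gamma\ge1/2$, the separation in \eqref{eqn:conceal} is therefore of the largest possible order.
\end{remark}

\begin{corollary}[Dimension of stable Q-learning]\label{cor:main}
Let $\phi$ be $M$-concealing with $M\ge1$.
\begin{enumerate}[label=(\roman*)]
\item No method of dimension $m\le M$ is $\varepsilon_\gamma$-sound. In particular, if the ODE of \eqref{eqn:SA} is globally asymptotically stable on every admissible MDP and $m\le M$, its limit has error greater than $\varepsilon_\gamma$ on one of them.
\item Every deterministic procedure that adaptively obtains at most $M$ exact stationary expectations of real functions on $\Ob$ has error greater than $\varepsilon_\gamma$ on some admissible MDP.
\end{enumerate}
Consequently, for fixed $\gamma$ and any $\varepsilon\in[0,\varepsilon_\gamma]$, the least dimension of an $\varepsilon$-sound method, in the worst case over $d$-dimensional feature maps, is $e^{\Theta(d)}$.
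\end{corollary}

\begin{proof}
Let $P^0$ be the reference MDP for $q=0$. A sound method has an equilibrium $\theta^\circ$ under $P^0$. Apply \eqref{eqn:conceal} to $g=G(\theta^\circ,\cdot)$. Then $\theta^\circ$ is also an equilibrium under $P$, and $q_{\theta^\circ}$ cannot be within $\varepsilon_\gamma$ of both optimal Q-functions. For (ii), let $g$ list the queries made under $P^0$. By induction, the procedure makes the same queries under $P$ and returns the same answer. The last claim combines (i), Theorem~\ref{thm:main}(i) and Proposition~\ref{prop:upper}.
\end{proof}

\section{Proof of Theorem~\ref{thm:main}}

The proof has four parts.
\begin{enumerate}
\item We define a family of perturbed MDPs whose stationary laws are uniformly comparable.
\item We give a general condition under which a Bellman equation and $m$ arbitrary moment equations can be satisfied together.
\item We verify the condition with many actions.
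\item We verify it with two actions, using a controlled random walk in a Euclidean ball.
\end{enumerate}

\subsection{Tilted MDPs and Their Stationary Laws}

Let $\X=\Xi\times\Y$, and let $\Gamma(\xi'|z)$ be a kernel from $\Z$ to $\Xi$. In this subsection and the next, $\pi_b$ may be any strictly positive policy for which
\begin{equation}\label{eqn:autonomous}
\bar\Gamma(\xi'|\xi):=\sum_a\pi_b(a|\xi,y)\,\Gamma(\xi'|\xi,y,a)
\end{equation}
does not depend on $y$ and is irreducible and aperiodic. Put $\Ss=\{(z,\xi'):\Gamma(\xi'|z)>0\}$. Let $\nu$ be the uniform law on $\Omega=\{-1,1\}\times\Y$. Inner products and the norms $\norm\cdot_1,\norm\cdot_2$ of functions on $\Omega$ refer to $\nu$.

A \emph{tilt} is a family $\eta=(\eta_s)_{s\in\Ss}$ of functions $\eta_s:\Omega\to[-\frac12,\frac12]$ with $\nu\eta_s=0$. It defines the MDP
\[
P_\eta(r,\xi',y'|z)=\Gamma(\xi'|z)\,\big(1+\eta_{(z,\xi')}(r,y')\big)\,\nu(r,y').
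\]
All of these MDPs have the same support. We abbreviate $\mu_{P_\eta},E_{P_\eta},\cT_{P_\eta}$ to $\mu_\eta,E_\eta,\cT_\eta$, and write $\mu_\eta(s)=\mu_\eta(z)\Gamma(\xi'|z)$ for $s=(z,\xi')$.

\begin{lemma}\label{lemma:tilt}
\leavevmode
\begin{enumerate}[label=(\roman*)]
\item Every $P_\eta$ is ergodic, and $\frac12\mu_0(s)\le\mu_\eta(s)\le\frac32\mu_0(s)$ for all $s\in\Ss$.
\item There is a linear map $g\mapsto(\hat g_s)_{s\in\Ss}$, taking real functions on $\Ob$ to families of $\nu$-centered functions on $\Omega$, such that for every tilt
\begin{equation}\label{eqn:difference}
E_\eta g-E_0g=\sum_s\mu_\eta(s)\ip{\eta_s}{\hat g_s}.
\end{equation}
\item For each $s$, let $\mathcal C_s$ be a compact convex set of allowed values of $\eta_s$. For every $g:\Ob\to\R^m$, the set $\{E_\eta g:\eta_s\in\mathcal C_s\text{ for all }s\}$ is compact and convex.
\end{enumerate}
\end{lemma}

\begin{proof}
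(i) Under $\pi_b$, the probability of moving from $(\xi,y)$ to $(\xi',y')$ lies between $\frac12$ and $\frac32$ times $\bar\Gamma(\xi'|\xi)/|\Y|$. This gives ergodicity. The $\Xi$-coordinate is itself a Markov chain with kernel $\bar\Gamma$, so its stationary law does not depend on $\eta$. Taking one step from stationarity gives the two bounds.

(ii) Let $u$ be the $\mu_0$-centered solution of Poisson's equation for the untilted chain,
\[
u(z)+E_0g=\sum_{r,x'}P_0(r,x'|z)\,\tilde g(z,r,x'),\qquad
\tilde g(z,r,x'):=g(z,r,x')+\sum_a\pi_b(a|x')u(x',a).
\]
It depends linearly on $g$. For $s=(z,\xi')$, let $\hat g_s$ be the function $(r,y')\mapsto\tilde g(z,r,\xi',y')$ minus its $\nu$-mean. Stationarity gives $E_\eta\tilde g=E_\eta g+\mu_\eta u$. The definition of $P_\eta$ gives $E_\eta\tilde g=\mu_\eta u+E_0g+\sum_s\mu_\eta(s)\ip{\eta_s}{\hat g_s}$. Comparing the two proves \eqref{eqn:difference}.

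(iii) Compactness follows from the continuity of $\eta\mapsto\mu_\eta$. Given allowed tilts $\eta^1,\eta^2$ and $t\in[0,1]$, set
\[
\bar\mu=t\mu_{\eta^1}+(1-t)\mu_{\eta^2},\qquad
\eta_s=\frac{t\mu_{\eta^1}(s)\eta^1_s+(1-t)\mu_{\eta^2}(s)\eta^2_s}{\bar\mu(s)}\in\mathcal C_s.
\]
The law $\bar\mu(z)P_\eta(r,x'|z)$ is the mixture, with weights $t$ and $1-t$, of the two stationary laws of a transition. Hence $\bar\mu$ is stationary for $P_\eta$, and $E_\eta g=tE_{\eta^1}g+(1-t)E_{\eta^2}g$.
\end{proof}

The reference MDPs perturb only the rewards. For $\norm q\le1/4$, let
\begin{equation}\label{eqn:reference}
P^q=P_{\eta^q},\qquad \eta^q_{(z,\xi')}(r,y')=(q-\cT_0q)(z)\,r.
\end{equation}
The untilted rewards have mean zero, so $|\eta^q_s|\le2\norm q$. Moreover $\cT_{\eta^q}q=q$, so $P^q$ has optimal Q-function $q$.

\subsection{Matching Moments under a Bellman Constraint}

Let $\{q_w:w\in\W\}$ be a finite family of candidate Q-functions. For each $w$, fix numbers $\Delta_w(s)$ that split the Bellman residual over the next value of $\xi$:
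\begin{equation}\label{eqn:residual}
(q_w-\cT_0q_w)(z)=\sum_{\xi'}\Gamma(\xi'|z)\,\Delta_w(z,\xi').
\end{equation}
For $s=(z,\xi')$, define the centered Bellman target
\[
f_{w,s}(r,y')=r+\gamma\big(V_{q_w}(\xi',y')-\nu V_{q_w}(\xi',\cdot)\big).
\]
Then $\cT_\eta q_w(z)=\cT_0q_w(z)+\sum_{\xi'}\Gamma(\xi'|z)\ip{\eta_s}{f_{w,s}}$. Thus $P_\eta$ has optimal Q-function $q_w$ whenever
\begin{equation}\label{eqn:bellman}
\ip{\eta_s}{f_{w,s}}=\Delta_w(s)\qquad\text{for all }s\in\Ss.
\end{equation}

\begin{assumption}\label{assump:hidden}
There are constants $F\ge1$ and $\beta,p\in(0,1]$, functions $\chi_w:\Omega\to[-1,1]$, and sets $B_s\subset\W$ with $|B_s|\le p|\W|$, such that:
\begin{enumerate}[label=(\roman*)]
\item $|f_{w,s}|\le F$ and $|\Delta_w(s)|\le1/16$ for all $w$ and $s$;
\item $|\ip{\chi_w}{f_{w,s}}|\ge\beta$ and $|\Delta_w(s)|\le\beta/32$ whenever $w\notin B_s$;
\item $|\W|^{-1}\sum_w\ip{\chi_w}{u}^2\le p\norm u_2^2$ for every $u:\Omega\to\R$.
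\end{enumerate}
\end{assumption}

By (i), any residual can be removed by changing the mean reward. By (ii), at each $s$ the residual of most candidates can instead be removed by a tilt along $\chi_w$. By (iii), a given statistic responds to few of these tilts.

\begin{proposition}[Moment matching]\label{prop:matching}
Suppose Assumption~\ref{assump:hidden} holds. Let
\[
\delta=\frac{\beta}{32F},\qquad 1\le m\le M_0:=\Big(\frac{\beta^3}{2^{16}F^3p}\Big)^{1/5}.
\]
For every $g:\Ob\to\R^m$, there is a set $\W_g$, containing more than half of $\W$, with the following property. For every $w\in\W_g$ and every $q$ with $\norm q\le\delta/10$, some tilt $\eta$ satisfies \eqref{eqn:bellman} and $E_\eta g=E_{\eta^q}g$.
\end{proposition}

\begin{proof}
We use Auerbach's lemma \cite{woj}: every finite-dimensional normed space has a basis of unit vectors in which each coordinate of a vector is at most its norm in absolute value. Let $\mathcal V$ be the span of the coordinates of $g$, and put $K=2F/\beta$.

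\paragraph{Step 1: a correcting direction at each $s$.}
The space $\mathcal V_s=\{\hat v_s:v\in\mathcal V\}$ has dimension at most $m$. Let $(u_j)$ be an Auerbach basis of it for $\norm\cdot_1$, and set
\[
\Omega_s=\Big\{\sum_j|u_j|\le Km\Big\}.
\]
Markov's inequality gives $\nu(\Omega_s^c)\le1/K$. Also $\norm{u_j\one_{\Omega_s}}_2^2\le Km\norm{u_j}_1=Km$. Define
\[
\begin{aligned}
\psi_{w,s}&=\chi_w\one_{\Omega_s}-\nu(\chi_w\one_{\Omega_s}),&\quad e_w(s)&=\sum_j|\ip{\chi_w}{u_j\one_{\Omega_s}}|&&\text{if }w\notin B_s,\\
\psi_{w,s}&=r,& e_w(s)&=1&&\text{if }w\in B_s.
\end{aligned}
\]
In both cases $\psi_{w,s}$ is centered and bounded by $2$. Since the members of $\mathcal V_s$ are centered,
\begin{equation}\label{eqn:leak}
|\ip{\psi_{w,s}}{u}|\le e_w(s)\norm u_1\qquad\text{for all }u\in\mathcal V_s.
\end{equation}
Since $f_{w,s}$ is centered,
\begin{equation}\label{eqn:handle}
|\ip{\psi_{w,s}}{f_{w,s}}|\ge\beta-\frac FK=\frac\beta2\quad\text{if }w\notin B_s,
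\qquad \ip{\psi_{w,s}}{f_{w,s}}=1\quad\text{if }w\in B_s.
\end{equation}
Assumption~\ref{assump:hidden}(iii) and the Cauchy--Schwarz inequality give
\begin{equation}\label{eqn:average_leak}
\frac1{|\W|}\sum_we_w(s)\le p+m\sqrt{pKm}\le2\sqrt{pK}\,m^{3/2}.
\end{equation}

\paragraph{Step 2: choice of the candidates.}
Give the space $\{\hat v:v\in\mathcal V\}$ the norm $\norm{\hat v}_*=\sum_s\mu_0(s)\norm{\hat v_s}_1$. Take an Auerbach basis $(\hat v^j)$ of it, and let $L(s)=\sum_j\|\hat v^j_s\|_1$. Then
\begin{equation}\label{eqn:envelope}
\norm{\hat v_s}_1\le L(s)\norm{\hat v}_*\quad\text{for all }v\in\mathcal V,\qquad \sum_s\mu_0(s)L(s)\le m.
\end{equation}
Define
\[
\W_g=\Big\{w:\sum_s\mu_0(s)e_w(s)L(s)\le\delta\Big\}.
\]
By \eqref{eqn:average_leak} and \eqref{eqn:envelope}, the average over $w$ of the sum in this definition is at most $2\sqrt{pK}\,m^{5/2}\le2^{-3/2}\delta$. Markov's inequality shows that $\W_g$ contains more than half of $\W$.

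\paragraph{Step 3: moving one statistic.}
Fix $w\in\W_g$ and $v\in\mathcal V$. Set
\[
\zeta_s=-\delta\big(\sgn\hat v_s-\nu\sgn\hat v_s\big),\qquad
t_s=\frac{\Delta_w(s)-\ip{\zeta_s}{f_{w,s}}}{\ip{\psi_{w,s}}{f_{w,s}}},\qquad
\eta_s=\zeta_s+t_s\psi_{w,s}.
\]
We have $|\ip{\zeta_s}{f_{w,s}}|\le\delta F=\beta/32$. Assumption~\ref{assump:hidden} and \eqref{eqn:handle} give $|t_s|\le1/8$, whether or not $w\in B_s$. Hence $|\eta_s|\le2\delta+1/4\le1/2$, so $\eta$ is a tilt. It satisfies \eqref{eqn:bellman} by construction.

By \eqref{eqn:leak}, $\ip{\eta_s}{\hat v_s}\le(-\delta+e_w(s)/8)\norm{\hat v_s}_1$. Lemma~\ref{lemma:tilt} and \eqref{eqn:envelope} yield
\[
E_\eta v-E_0v\le\Big(-\frac\delta2+\frac3{16}\sum_s\mu_0(s)e_w(s)L(s)\Big)\norm{\hat v}_*\le-\frac{5\delta}{16}\norm{\hat v}_*.
\]
Since $|\eta^q_s|\le\delta/5$, the same lemma gives $E_{\eta^q}v-E_0v\ge-\frac{3\delta}{10}\norm{\hat v}_*$. Therefore $E_\eta v\le E_{\eta^q}v$.

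\paragraph{Step 4: matching all statistics.}
By Lemma~\ref{lemma:tilt}(iii), the set of vectors $E_\eta g$, over tilts satisfying \eqref{eqn:bellman}, is compact and convex. It is nonempty by Step~3. If it did not contain $E_{\eta^q}g$, strict separation would give $v\in\mathcal V$ with $E_\eta v>E_{\eta^q}v$ for all such tilts. This contradicts Step~3.
\end{proof}

Suppose now that every $q_w$ is linear and that
\begin{equation}\label{eqn:large}
q_w(z)\ge\gamma H/64\qquad\text{for all }w\text{ and }z.
\end{equation}
If $\norm q\le\min\{\delta/10,\varepsilon_\gamma\}$, then $q_w>q+2\varepsilon_\gamma$. Proposition~\ref{prop:matching} then shows that $\phi$ is $M_0$-concealing. It remains to construct features and linear candidates satisfying Assumption~\ref{assump:hidden} and \eqref{eqn:large}.

\subsection{Many Actions and an Arbitrary Discount Factor}

For $\tau>1$, call $v_0,\dots,v_N\in\R^d$ \emph{$\tau$-independent} if there are linear functionals $h_i$ with $h_i(v_i)=1$ and $|h_i(v_j)|\le1/\tau$ for all $j\ne i$.

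\begin{lemma}\label{lemma:many}
Let $\tau=128/\gamma$, and let $v_0,\dots,v_N\in\{1\}\times\R^{d-1}$ be $\tau$-independent. Suppose $M_0=(2^{-37}\gamma^3N)^{1/5}\ge1$. Then some feature map with values in $\{v_0,\dots,v_N\}$ is $M_0$-concealing, and the mixing and policy statements of Theorem~\ref{thm:main}(i) hold for it.
\end{lemma}

\begin{proof}
Let $\Xi$ be a single point, $\Y=\{-1,1\}^N$, and $\A=\W=\{1,\dots,N\}$. Set $\phi(y,a)=v_a$ if $y_a=1$, and $\phi(y,a)=v_0$ otherwise. The function $\bar h_w(y)=\max_ah_w(\phi(y,a))$ equals $1$ if $y_w=1$, and lies in $[-1/\tau,1/\tau]$ otherwise. Define
\[
q_w=\frac1{16}\big(\gamma H\,\nu\bar h_w+h_w\circ\phi\big).
\]
This function is linear because the first feature is constant. Since $\nu\bar h_w\ge127/256$ and $h_w\circ\phi\ge-\gamma/128$, it satisfies \eqref{eqn:large}. Direct substitution gives
\[
\Delta_w(z)=\frac{h_w(\phi(z))}{16},\qquad f_{w,z}=r+\frac\gamma{16}(\bar h_w-\nu\bar h_w).
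\]
Take $\chi_w(r,y)=y_w$ and $B_{(y,a)}=\{a\}$. Then $|f_{w,z}|\le2$, $|\Delta_w|\le1/16$, and
\[
\ip{\chi_w}{f_{w,z}}\ge\frac\gamma{32}\Big(1-\frac1\tau\Big)\ge\frac\gamma{64},\qquad
|\Delta_w(y,a)|\le\frac\gamma{2048}\quad\text{for }w\ne a.
\]
The $\chi_w$ are orthonormal, so Bessel's inequality gives Assumption~\ref{assump:hidden}(iii) with $p=1/N$. Thus the assumption holds with $F=2$, $\beta=\gamma/64$ and $p=1/N$, which gives the stated $M_0$. Every next-state law dominates half of the uniform law, so $\tmix\le2$.

Given a policy $\pi$, let $\bar\pi(w)$ be the average of $\pi(w|y)$ over $y$. At most three values of $w$ have $\bar\pi(w)>1/4$, and $N\ge2^{37}$. We may therefore choose $w\in\W_g$ with $\bar\pi(w)\le1/4$. Under $\pi$, at each time $t\ge1$, the event that $y_w=1$ and the action differs from $w$ has probability at least $\frac12(\frac12-\frac14)=\frac18$. On this event $V^*(X_t)-Q^*(Z_t)\ge127/2048$. Hence, for every $x$,
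\[
V^*(x)-V^\pi(x)=E^\pi_x\sum_{t\ge0}\gamma^t\big(V^*(X_t)-Q^*(Z_t)\big)\ge\frac{127}{16384}\gamma H>\varepsilon_\gamma.\qedhere
\]
\end{proof}

By Hoeffding's inequality and a union bound, there are $\lfloor e^{(d-1)/(4\tau^2)}\rfloor$ vectors $u_i\in\{-1,1\}^{d-1}$ with $|u_i\cdot u_j|\le(d-1)/\tau$ for $i\ne j$. The points $v_i=(1,u_i)$ are $\tau$-independent. Lemma~\ref{lemma:many} now proves Theorem~\ref{thm:main}(i).

\subsection{Two Actions}

Let $k$ be the largest even integer with
\begin{equation}\label{eqn:k}
k\le d-1,\qquad 16k^{5/2}\le H.
\end{equation}
By decreasing $c$, we may assume that $k$ exceeds any given universal constant. Then $\sqrt k$ is of order $\min\{d^{1/2},H^{1/5}\}$. Let $\A=\{-1,1\}$ and $\Y=\W=\{-1,1\}^k$. For $\xi\in\R^k$, write $|\xi|$ for the Euclidean norm, $\hat\xi=\xi/|\xi|$, and $\Pi_\xi=I-\hat\xi\hat\xi^\top$, with the convention $\hat0=0$.

\paragraph{Dynamics.}
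The coordinate $\xi$ lies in the unit ball, on the cubic grid through $0$ of mesh $1/(2H\sqrt k)$. From $z=(\xi,y,a)$, the kernel $\Gamma$ moves to $\xi'=0$ with probability $1/H$. Otherwise it draws $j$ uniformly from $\{1,\dots,k\}$ and forms
\[
\tilde\xi=\gamma\big(\xi+H^{-1/2}\,ay_j\,\Pi_\xi\mathbf e_j\big),
\]
where $\mathbf e_j$ is the $j$-th coordinate vector. It then rounds each coordinate of $\tilde\xi$, independently and without bias, to an adjacent grid value.

The step is orthogonal to $\xi$, so $|\tilde\xi|\le\gamma\sqrt{1+1/H}\le1-1/(2H)$. Rounding moves a point by at most $1/(2H)$, and hence $|\xi'|\le1$. Under the uniform behavior policy, $ay_j$ is a uniform sign independent of $(y,j)$. Thus the kernel \eqref{eqn:autonomous} does not depend on $y$. Let $\Xi$ be the set of points reachable from $0$. The resets make $\bar\Gamma$ irreducible and aperiodic on $\Xi$. For every tilt they also give a Doeblin minorization with constant $1/(2H)$, so $\tmix\le\lceil3H\rceil$.

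\paragraph{Features and candidates.}
Put $\sigma=1/(k\sqrt H)$ and
\[
\phi(z)=(1,\varphi(z)),\qquad \varphi(\xi,y,a)=\xi+a\sigma\Pi_\xi y.
\]
By construction, the mean of $\xi'$ under $\Gamma(\cdot|z)$ is $\gamma^2\varphi(z)$. Let
\[
\lambda=\frac1{32\sqrt k},\qquad \kappa=\frac\lambda{\gamma\sigma},\qquad U_{w,\xi}(y)=(\Pi_\xi w)\cdot y,
\]
and define the linear functions
\[
q_w(z)=H\lambda\,\nu|U_{w,0}|+\kappa\,w\cdot\varphi(z).
\]
Maximizing over the two actions gives $V_{q_w}(\xi,y)=H\lambda\,\nu|U_{w,0}|+\kappa\,w\cdot\xi+\kappa\sigma|U_{w,\xi}(y)|$. Therefore, for $s=(z,\xi')$, equation \eqref{eqn:residual} holds with
\begin{equation}\label{eqn:two_delta}
\Delta_w(s)=\lambda\big(\nu|U_{w,0}|-\nu|U_{w,\xi'}|+\Lambda\,w\cdot\xi'\big),\qquad \Lambda=\frac{\gamma^{-3}-1}\sigma,
\end{equation}
and the centered target is
\begin{equation}\label{eqn:two_f}
f_{w,s}=r+\lambda\big(|U_{w,\xi'}|-\nu|U_{w,\xi'}|\big).
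\end{equation}
For $H\ge10$ we have $\gamma^{-3}-1\le4/H$. So \eqref{eqn:k} gives $0\le\Lambda\le4k/\sqrt H\le k^{-1/4}$.

The absolute value in \eqref{eqn:two_f} has a kink, and for this reason it correlates with rapidly oscillating functions of $w\cdot y$. The following estimates are proved in Appendix~\ref{app:cube}.

\begin{lemma}\label{lemma:cube}
Let $k$ be even and sufficiently large. Put $\omega=(20000\sqrt k)^{-1/2}$ and $\chi_w(r,y)=\cos(\omega\,w\cdot y)$.
\begin{enumerate}[label=(\roman*)]
\item $\nu|U_{w,0}|\ge\frac34\sqrt k$.
\item If $|w\cdot\hat\xi|\le k^{1/4}$, then $\big|\nu|U_{w,\xi}|-\nu|U_{w,0}|\big|\le20$ and $\big|\Cov_\nu(\chi_w,|U_{w,\xi}|)\big|\ge672$.
\item Assumption~\ref{assump:hidden}(iii) holds with $p=e^{-\sqrt k/20000}$.
\end{enumerate}
\end{lemma}

\paragraph{Verification of Assumption~\ref{assump:hidden}.}
For all $w$ and $\xi'$, we have $\nu|U_{w,\xi'}|\le\sqrt k$, $|w\cdot\xi'|\le\sqrt k$ and $|U_{w,\xi'}|\le k$. Hence $|\Delta_w(s)|\le1/16$ and $|f_{w,s}|\le F:=\sqrt k$.

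Let $B_s=\{w:|w\cdot\hat\xi'|>k^{1/4}\}$. Hoeffding's inequality gives $|B_s|/|\W|\le2e^{-\sqrt k/2}\le p$. If $w\notin B_s$, then $\Lambda|w\cdot\xi'|\le1$, and Lemma~\ref{lemma:cube}(ii) gives
\[
|\ip{\chi_w}{f_{w,s}}|\ge\beta:=672\lambda=\frac{21}{\sqrt k},\qquad |\Delta_w(s)|\le21\lambda=\frac\beta{32}.
\]
Thus the assumption holds, and
\[
M_0^5=2^{-16}(21/k)^3e^{\sqrt k/20000}.
\]
The constant term of $q_w$ is at least $3H/128$. Since $|\varphi|\le2$, the other term has absolute value at most $2\kappa\sqrt k=k\sqrt H/(16\gamma)\le H/128$. This proves \eqref{eqn:large}, so $\phi$ is $M_0$-concealing.

Finally, $\W_g$ contains more than half of the cube, and hence contains a pair $w,-w$. At the state $(\xi,y)=(0,w)$, the functions $q_w$ and $q_{-w}$ prefer opposite actions, each by the margin $2\kappa\sigma k\ge\sqrt k/16$. Any policy loses at least $\sqrt k/32$ at this state in one of the two corresponding MDPs. This completes the proof of Theorem~\ref{thm:main}. \qed

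\section{False Limits of the Stochastic Recursion}

Corollary~\ref{cor:main} produces a false equilibrium. If the ODE is not globally stable, one might hope that this equilibrium is repelling, that a good initialization avoids it, or that it occurs only in degenerate MDPs. We exclude these possibilities by matching the Jacobian as well.

Fix $\theta_0$ and the law of $X_0$. Assume that the step sizes in \eqref{eqn:SA} are deterministic, positive and nonincreasing, with $\sum_n\alpha_n=\infty$ and $\sum_n\alpha_n^2<\infty$. Call $\theta^\circ$ a \emph{regular attractor} under $P$ if each $G(\cdot,o)$ is continuously differentiable near $\theta^\circ$, $\bar G_P(\theta^\circ)=0$, and all eigenvalues of $\partial\bar G_P(\theta^\circ)$ have negative real part.

\begin{theorem}[Convergence to a false limit]\label{thm:stochastic}
Let $\phi$ be $M$-concealing and let $m+m^2\le M$. Suppose that, under some reference MDP $P^q$, the recursion \eqref{eqn:SA} converges with positive probability to a regular attractor $\theta^\circ$. Then there is an admissible $P$, with $Q_P^*>q+2\varepsilon_\gamma$ everywhere, under which the recursion also converges to $\theta^\circ$ with positive probability.

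Moreover, under every MDP $P'$ that has the same support and is sufficiently close to $P$, the recursion converges with positive probability to a regular attractor $\theta'$, and $\theta'\to\theta^\circ$ as $P'\to P$.
\end{theorem}

\begin{remark}
Updates containing a maximum need not be differentiable at $q=0$, where all actions tie. This is why Definition~\ref{def:conceal} allows every small linear $q$. For a generic such $q$, only actions with identical features tie.
\end{remark}

The proof uses a standard trapping estimate (cf.\ \cite{bmp}), which we prove in Appendix~\ref{app:trap}. Let $(\cF_n)$ be the natural filtration of the trajectory.

\begin{lemma}\label{lemma:trap}
Let $P'$ be ergodic, and equip $\R^m$ with any inner product. Suppose that, for some $a,R>0$, on the ball $|\theta-\theta'|\le2R$ each $G(\cdot,o)$ is Lipschitz and $\ip{\theta-\theta'}{\bar G_{P'}(\theta)}\le-a|\theta-\theta'|^2$. Then, for all sufficiently large $n$,
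\[
\Pr(\theta_j\to\theta'\mid\cF_n)\ge1/2\qquad\text{on }\{|\theta_n-\theta'|\le R/2\}.
\]
\end{lemma}

\begin{proof}[Proof of Theorem~\ref{thm:stochastic}]
Apply \eqref{eqn:conceal} to the $m+m^2$ statistics $G(\theta^\circ,\cdot)$ and $\partial_\theta G(\theta^\circ,\cdot)$. Then $\theta^\circ$ is a regular attractor under the resulting $P$. Lyapunov's matrix equation gives an inner product and $a>0$ such that $\ip{u}{\partial\bar G_P(\theta^\circ)u}\le-2a|u|^2$ for all $u$. By continuity, there is $R>0$ such that
\[
\ip{u}{\partial\bar G_{P'}(\theta)u}\le-a|u|^2
\]
whenever $|\theta-\theta^\circ|\le3R$ and $P'$ is close to $P$. The implicit function theorem gives a zero $\theta'$ of $\bar G_{P'}$ that depends continuously on $P'$ and equals $\theta^\circ$ when $P'=P$. Take $P'$ so close to $P$ that $|\theta'-\theta^\circ|\le R/4$. Integrating the last display along segments verifies the hypothesis of Lemma~\ref{lemma:trap}.

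For all large $n$, the event $\{|\theta_n-\theta^\circ|\le R/4\}$ has positive probability under $P^q$. It depends on finitely many transitions, and $P'$ has the same support as $P^q$. It therefore has positive probability under $P'$, and Lemma~\ref{lemma:trap} finishes the proof.
\end{proof}

\section{Applications and Architectures}

\subsection{Algorithms Covered by the Lower Bound}\label{sec:algorithms}

\paragraph{Auxiliary variables and nonlinear networks.}
Secondary weights, averaged target networks and matrix gains can be appended to $\theta$. Separate time scales do not change the zeros of the joint mean field. The recursions in \cite{gq,zap,carvalho,zhang,lim} are thus methods of dimension $O(d^2)$. A neural network with $m$ weights, trained by any single-transition update, is a method of dimension $m$. Fitted iterations with infinite data fall under Corollary~\ref{cor:main}(ii), which bounds the product of the number of iterations and the number of statistics used per iteration.

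\paragraph{Convex formulations.}
Suppose that $\ell(\cdot,o):\R^m\to\R$ is convex for every $o$. A point minimizes the expected loss exactly when some choice of subgradients, one for each $o$, has mean zero. Including this choice in $\theta$ gives a method of dimension $m$. Hence a convex single-transition loss whose minimizers exist and recover every linear $Q^*$ must, in the worst case, have exponentially many variables.

\paragraph{Parameter-dependent exploration.}
In Lemma~\ref{lemma:many}, the set $\Xi$ is a single point, so every strictly positive behavior policy is allowed. Suppose the algorithm explores with a strictly positive policy $\pi_\theta$, such as an $\epsilon$-greedy or softmax policy. Taking $\pi_b=\pi_{\theta^\circ}$ in the proof of Corollary~\ref{cor:main}(i) gives the same bound $c\gamma e^{c\gamma^2d}$.

\paragraph{Limitations.}
Our theorems concern averages of functions of one transition. They do not cover eligibility traces, losses that multiply terms from different transitions, or unrestricted computation on stored data. For two actions, we do not know whether the exponent $\sqrt d$ can be raised to $d$.

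\subsection{Frozen Features and Their Covering Numbers}

Theorem~\ref{thm:main} uses specially chosen features. We now fix an arbitrary nonempty \emph{dictionary} $\D\subset\{1\}\times\R^{d-1}$. An example is the set of activation vectors of a frozen network with a bias unit, the setting of the second application in \cite{wang}. Let $m^*(\D)$ be the least $m$ such that every feature map with values in $\D$, on any finite state-action space, has an $\varepsilon_\gamma$-sound method of dimension at most $m$. Define
\[
\cN(\D,\epsilon)=\max\{\cN_D(\epsilon):D\subset\D\text{ finite}\}.
\]

\begin{theorem}[Covering numbers determine the dimension]\label{thm:dictionary}
There is a universal constant $C$ such that, for every dictionary $\D$ and every $\gamma\in(0,1)$,
\[
\log m^*(\D)\le\log\cN\Big(\D,\frac1{2H}\Big)\le\frac{CH^2}{\gamma^4}\log^2\!\Big(\frac{2d\,m^*(\D)}\gamma\Big).
\]
\end{theorem}

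Thus, for fixed $\gamma$, if sound methods of any kind exist in dimension quasi-polynomial in $d$, then the latent architecture of Proposition~\ref{prop:upper} already has quasi-polynomial size. The proof needs one geometric fact, established in Appendix~\ref{app:geometry}.

\begin{lemma}\label{lemma:geometry}
Let $\tau\ge2$ and $N\ge1$. If $\D$ does not contain $N+1$ points that are $\tau$-independent, then for every $\epsilon\in(0,1]$,
\[
\log\cN(\D,\epsilon)\le64\,\tau^4\epsilon^{-2}\log^2\big(4d(N+1)^2\big).
\]
\end{lemma}

\begin{proof}[Proof of Theorem~\ref{thm:dictionary}]
The first inequality is Proposition~\ref{prop:upper}. Let $\tau=128/\gamma$ and $N=\lceil2^{37}\gamma^{-3}m^*(\D)^5\rceil$. If $\D$ contained $N+1$ points that are $\tau$-independent, Lemma~\ref{lemma:many} and Corollary~\ref{cor:main} would contradict the definition of $m^*(\D)$. Now apply Lemma~\ref{lemma:geometry} with $\epsilon=1/(2H)$.
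\end{proof}

\begin{thebibliography}{99}
\small
\bibitem{amst} S. Artstein, V. Milman, S. Szarek and N. Tomczak-Jaegermann. On convexified packing and entropy duality. \emph{Geom. Funct. Anal.} 14, 2004.
\bibitem{baird} L. Baird. Residual algorithms: Reinforcement learning with function approximation. \emph{ICML}, 1995.
\bibitem{bmp} A. Benveniste, M. M\'etivier and P. Priouret. \emph{Adaptive Algorithms and Stochastic Approximations}. Springer, 1990.
\bibitem{carvalho} D. Carvalho, F. Melo and P. Santos. A new convergent variant of Q-learning with linear function approximation. \emph{NeurIPS}, 2020.
\bibitem{chen} Z. Chen, J.-P. Clarke and S. T. Maguluri. Target network and truncation overcome the deadly triad in Q-learning. \emph{SIAM J. Math. Data Sci.} 5, 2023.
\bibitem{clarkson} K. Clarkson. Las Vegas algorithms for linear and integer programming when the dimension is small. \emph{J. ACM} 42, 1995.
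\bibitem{zap} A. Devraj and S. Meyn. Zap Q-learning. \emph{NeurIPS}, 2017.
\bibitem{dks} I. Diakonikolas, D. Kane and A. Stewart. Statistical query lower bounds for robust estimation of high-dimensional Gaussians and Gaussian mixtures. \emph{FOCS}, 2017.
\bibitem{finocchiaro} J. Finocchiaro, R. Frongillo and B. Waggoner. Unifying lower bounds on prediction dimension of consistent convex surrogates. arXiv:2102.08218, 2021.
\bibitem{frongillo} R. Frongillo and I. Kash. Elicitation complexity of statistical properties. \emph{Biometrika} 108, 2021.
\bibitem{goldstein} L. Goldstein. Bounds on the constant in the mean central limit theorem. \emph{Ann. Probab.} 38, 2010.
\bibitem{gordon} G. Gordon. Stable function approximation in dynamic programming. \emph{ICML}, 1995.
\bibitem{kane} D. Kane, S. Liu, S. Lovett and G. Mahajan. Computational-statistical gaps in reinforcement learning. arXiv:2202.05444, 2022.
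\bibitem{lim} H.-D. Lim and D. Lee. Regularized Q-learning. \emph{NeurIPS}, 2024.
\bibitem{convexq} F. Lu, P. Mehta, S. Meyn and G. Neu. Convex Q-learning. \emph{American Control Conference}, 2021.
\bibitem{gq} H. Maei, C. Szepesv\'ari, S. Bhatnagar and R. Sutton. Toward off-policy learning control with function approximation. \emph{ICML}, 2010.
\bibitem{mehta} P. Mehta and S. Meyn. Optimistic training and convergence of Q-learning -- extended version. arXiv:2602.06146, 2026.
\bibitem{melo} F. Melo, S. Meyn and M. I. Ribeiro. An analysis of reinforcement learning with function approximation. \emph{ICML}, 2008.
\bibitem{meyn} S. Meyn. Stability of Q-learning through design and optimism. arXiv:2307.02632, 2023.
\bibitem{ramaswamy} H. Ramaswamy and S. Agarwal. Convex calibration dimension for multiclass loss matrices. \emph{JMLR} 17, 2016.
\bibitem{gtd} R. Sutton, H. Maei, D. Precup, S. Bhatnagar, D. Silver, C. Szepesv\'ari and E. Wiewiora. Fast gradient-descent methods for temporal-difference learning with linear function approximation. \emph{ICML}, 2009.
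\bibitem{tvr} J. Tsitsiklis and B. Van Roy. Feature-based methods for large scale dynamic programming. \emph{Machine Learning} 22, 1996.
\bibitem{wfk} R. Wang, D. Foster and S. Kakade. What are the statistical limits of offline RL with linear function approximation? \emph{ICLR}, 2021.
\bibitem{wang} S. Wang. Q-learning with stable infinite-dimensional linear function approximation. arXiv:2608.22636, 2026.
\bibitem{wwk} Y. Wang, R. Wang and S. Kakade. An exponential lower bound for linearly-realizable MDPs with constant suboptimality gap. arXiv:2103.12690, 2021.
\bibitem{watkins} C. Watkins and P. Dayan. Q-learning. \emph{Machine Learning} 8, 1992.
\bibitem{weisz} G. Weisz, P. Amortila and C. Szepesv\'ari. Exponential lower bounds for planning in MDPs with linearly-realizable optimal action-value functions. \emph{ALT}, 2021.
\bibitem{tensorplan} G. Weisz, C. Szepesv\'ari and A. Gy\"orgy. TensorPlan and the few actions lower bound for planning in MDPs under linear realizability of optimal value functions. \emph{ALT}, 2022.
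\bibitem{woj} P. Wojtaszczyk. \emph{Banach Spaces for Analysts}. Cambridge University Press, 1991.
\bibitem{zanette} A. Zanette. Exponential lower bounds for batch reinforcement learning: Batch RL can be exponentially harder than online RL. \emph{ICML}, 2021.
\bibitem{lavier} A. Zanette, A. Lazaric, M. Kochenderfer and E. Brunskill. Limiting extrapolation in linear approximate value iteration. \emph{NeurIPS}, 2019.
\bibitem{zhang} S. Zhang, H. Yao and S. Whiteson. Breaking the deadly triad with a target network. \emph{ICML}, 2021.
\end{thebibliography}

\appendix

\section{Auxiliary Results}

\subsection{Rademacher Sums: Proof of Lemma~\ref{lemma:cube}}\label{app:cube}

Expectations in this subsection are over a uniform $y\in\{-1,1\}^k$. The mean central limit theorem \cite{goldstein} states that, for independent centered variables $Y_i$ with total variance $\varsigma^2>0$, the Wasserstein-$1$ distance between $\varsigma^{-1}\sum_iY_i$ and the standard normal law is at most $\varsigma^{-3}\sum_iE|Y_i|^3$. Hence, for $v\ne0$,
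\begin{equation}\label{eqn:clt}
\Big|E|v\cdot y|-\sqrt{2/\pi}\,|v|\Big|\le\frac{\sum_i|v_i|^3}{|v|^2}.
\end{equation}
For $v=w$, the right-hand side equals $1$. This proves (i).

\paragraph{Effect of the projection.}
Write $U=w\cdot y$, $b=w\cdot\hat\xi$ and $B=b\,\hat\xi\cdot y$. Then $U_{w,\xi}=U-B$, and by hypothesis $b^2\le\sqrt k$. The vector $v=\Pi_\xi w=w-b\hat\xi$ satisfies $k/2\le|v|^2\le k$ and $\sum_i|v_i|^3\le(k^{1/3}+|b|)^3\le8k$. Applying \eqref{eqn:clt} to $v$ and to $w$ gives $E|U-B|-E|U|\le17$.

By symmetry, $E[y_i|U]=w_iU/k$. Thus $E[B|U]=b^2U/k$ and $E|E[B|U]|\le1$. Convexity of the absolute value shows that
\[
\mathcal R:=|U-B|-|U|+B\sgn U\ge0,
\]
and the preceding bounds give $E\mathcal R\le18$. Therefore, for every function $\psi$ with $|\psi|\le1$,
\begin{equation}\label{eqn:projection}
\big|E[\psi(U)(|U-B|-|U|)]\big|\le E\mathcal R+E|E[B|U]|\le19.
\end{equation}
Taking $\psi=1$ proves the first claim of (ii).

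\paragraph{Correlation with the kink.}
Every integer $u$ satisfies $|u|=\frac1\pi\int_0^\pi\frac{1-\cos ut}{1-\cos t}\,dt$. Consequently,
\[
-\Cov(\cos\omega U,|U|)=\frac1\pi\int_0^\pi\frac{J(t)}{1-\cos t}\,dt,
\]
where
\[
J(t)=\Cov(\cos tU,\cos\omega U)=\frac{\cos^k(t+\omega)+\cos^k(t-\omega)}2-(\cos t\cos\omega)^k.
\]
Since $k$ is even, $x\mapsto x^k$ is convex, and so $J\ge0$. Take $k$ large enough that $k\omega^2\ge5$. For $|t-\omega|\le k^{-1/2}$, we have
\[
\cos^k(t-\omega)\ge\frac12,\qquad \cos^k\omega\le e^{-k\omega^2/2}\le\frac18,\qquad 1-\cos t\le2\omega^2.
\]
Thus $J\ge1/8$ on this interval, and
\[
|\Cov(\cos\omega U,|U|)|\ge\frac1{8\pi\omega^2\sqrt k}>795.
\]
By \eqref{eqn:projection}, replacing $|U|$ by $|U-B|$ changes the covariance by at most $38$. This completes (ii).

\paragraph{Near orthogonality.}
For $S\subset\{1,\dots,k\}$, the Walsh coefficient of $\cos(\omega\sum_iy_i)$ at $S$ is $a_S=\mathrm{Re}\,[(\mathrm i\sin\omega)^{|S|}(\cos\omega)^{k-|S|}]$. Since $\omega\le\pi/4$, we have $a_S^2\le\cos^{2k}\omega\le e^{-k\omega^2}$. Given $u:\Omega\to\R$, let $u_S$ be the Walsh coefficients of its average over $r$. Then $\ip{\chi_w}{u}=\sum_Sa_Su_S\prod_{i\in S}w_i$. Parseval's identity in $w$ proves (iii). \qed

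\subsection{Trapping: Proof of Lemma~\ref{lemma:trap}}\label{app:trap}

Take $\theta'=0$, and let $P_b$ be the behavior kernel of $P'$. Let $u(\theta,\cdot)$ be the centered solution of Poisson's equation
\[
(u-P_bu)(\theta,z)=2\ip{\theta}{E[G(\theta,O_1)|Z_0=z]-\bar G_{P'}(\theta)}.
\]
It is bounded and Lipschitz in $\theta$ on the ball of radius $2R$. For large $j$, a step from the ball of radius $R$ stays in the ball of radius $2R$. Hence there is a constant $C\ge\sup|u|$ such that, on $\{|\theta_j|\le R\}$,
\[
\begin{aligned}
E[|\theta_{j+1}|^2\mid\cF_j]&\le(1-2a\alpha_{j+1})|\theta_j|^2+\alpha_{j+1}(u-P_bu)(\theta_j,Z_j)+C\alpha_{j+1}^2,\\
E[\alpha_{j+2}u(\theta_{j+1},Z_{j+1})\mid\cF_j]&\le\alpha_{j+1}P_bu(\theta_j,Z_j)+C(\alpha_{j+1}^2+\alpha_{j+1}-\alpha_{j+2}).
\end{aligned}
\]
Define
\[
W_j=|\theta_j|^2+\alpha_{j+1}\big(u(\theta_j,Z_j)+C\big)+2C\sum_{i>j}\alpha_i^2\ \ge|\theta_j|^2.
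\]
Adding the two inequalities gives $E[W_{j+1}\mid\cF_j]\le W_j-2a\alpha_{j+1}|\theta_j|^2$ on $\{|\theta_j|\le R\}$.

Start at a large time $n$ with $|\theta_n|\le R/2$, so that $W_n\le R^2/2$, and stop at the first exit from the ball of radius $R$. The stopped process is a nonnegative supermartingale. By Ville's inequality, the exit occurs with probability at most $1/2$. Almost surely on the event of no exit, $W_j$ converges and $\sum_j\alpha_{j+1}|\theta_j|^2<\infty$. Since $W_j-|\theta_j|^2\to0$ and $\sum_j\alpha_j=\infty$, it follows that $\theta_j\to0$. \qed

\subsection{Independent Points and Covering Numbers: Proof of Lemma~\ref{lemma:geometry}}\label{app:geometry}

Fix a finite $D\subset\D$. The first step is a sampling argument of the kind used by Clarkson \cite{clarkson}. The second is related in spirit to the comparison of packing with convexified packing in \cite{amst}.

\paragraph{A small norming set.}
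Say that $S$ \emph{dominates} $v$ if $|h(v)|\le\tau\norm h_S$ for every linear $h$. In any list of $N+1$ points of $D$, some point is dominated by the others, since otherwise the list would be $\tau$-independent. Draw $N+1$ independent uniform points from a nonempty set $D'\subset D$. By exchangeability, the first $N$ dominate the last with probability at least $1/(N+1)$. So some $N$ points dominate at least this fraction of $D'$.

Begin with a $\frac12$-net of $D$ of size at most $5^d$, and repeatedly remove a dominated fraction in this way. After $2d(N+1)$ rounds nothing remains. We obtain $S\subset D$ with $|S|\le2dN(N+1)$ and $\norm h_D\le2\tau\norm h_S$ for all $h$. By \eqref{eqn:norming}, $D\subset2\tau\conv(\pm S)$.

\paragraph{Concentration around one point.}
Let $v_1,\dots,v_L$ be a maximal subset of $D$ with pairwise $\rho_D$-distances greater than $\epsilon$. Then $L\ge\cN_D(\epsilon)$, and we may assume $L\ge2$. Write $v_j=2\tau\sum_{s\in\pm S}\pi_j(s)s$, where $\pi_j$ is a probability vector. Put $K=\log L/(2\log(2|S|))$. Choose a probability vector $o$ on $\pm S$ that maximizes the continuous function
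\[
\Psi(o)=\sum_{j=1}^L\exp\big(-K\,\mathrm{KL}(\pi_j\|o)\big).
\]
Comparison with the uniform vector gives $\Psi(o)\ge\sqrt L$. Hence the probabilities $\varpi_j=\exp(-K\,\mathrm{KL}(\pi_j\|o))/\Psi(o)$ are at most $L^{-1/2}$.

Let $\norm h_D\le1$ and $t\in\R$. Compare $o$ with the probability vector proportional to $oe^{th}$. Maximality and Hoeffding's lemma give
\[
\sum_j\varpi_je^{Kt\,\pi_jh}\le\Big(\sum_so(s)e^{th(s)}\Big)^K\le e^{Kt\,oh+Kt^2/2},
\]
where $\pi_jh$ and $oh$ denote means of $h$. Put $\bar v=2\tau\sum_so(s)s$. Chernoff's bound yields
\begin{equation}\label{eqn:localized}
\varpi\Big\{j:|h(v_j)-h(\bar v)|\ge\frac\epsilon{2\tau}\Big\}\le2\exp\Big(-\frac{K\epsilon^2}{32\tau^4}\Big).
\end{equation}

\paragraph{Extraction of independent points.}
At most one $v_j$ is within distance $\epsilon/2$ of $\bar v$. For every other $j$, choose $h_j$ with $\norm{h_j}_D\le1$ and $h_j(v_j)-h_j(\bar v)>\epsilon/2$. The affine function
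\[
v\mapsto\frac{h_j(v)-h_j(\bar v)}{h_j(v_j)-h_j(\bar v)}
\]
agrees on $\D$ with a linear functional, because the first coordinate equals $1$. Draw $N+1$ indices independently from $\varpi$. By \eqref{eqn:localized}, these functionals show that the selected points are $\tau$-independent, except with probability at most
\[
(N+1)L^{-1/2}+2(N+1)^2\exp\Big(-\frac{K\epsilon^2}{32\tau^4}\Big).
\]
By hypothesis, this quantity is at least $1$. So either $L\le4(N+1)^2$, or $K\le32\tau^4\epsilon^{-2}\log(4(N+1)^2)$. Since $2|S|\le4d(N+1)^2$, both alternatives imply the stated bound. \qed

\end{document}
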